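# Bandwidth selection for in-sample forecasting when the exposure vanishes: limit laws and minimax rates

Claude

*Autonomous unpublished manuscript*

## SUMMARY

On a run-off triangle the exposure vanishes at the most recent dates, where a forecasting loss puts most of its weight. The central limit theorem of Hiabu et al. (2016) for validated bandwidths assumes a bounded weight, and so excludes the forecasting weight proposed in the same paper. For linearly vanishing exposure, positive and sufficiently smooth densities, and nonnegative symmetric or one-sided kernels, we find the limit laws for weights of order $t^{-a}$, $0\le a\le1$. The limit is normal for $a\le1/2$ and non-normal for $1/2<a<1$. For the forecasting weight, $a=1$, cross-validation and do-validation have relative error of order $(\log n)^{-1/2}$, and the limit is a product of two normal variables. For this weight and a smooth kernel we construct a selector that approaches the loss-minimizing bandwidth at a polynomial rate. The rate is minimax for every known Hölder smoothness greater than two.

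*Some key words:* Cross-validation; Do-validation; Left-truncation; Minimax rate; Run-off triangle; Wiener chaos.

## 1. INTRODUCTION

In claims reserving, an underwriting date $X$ and an independent reporting delay $Y$ are observed only if $X+Y\le1$. Hiabu et al. (2016) reverse time, so that each variable is left-truncated, and estimate the two densities by local linear smoothing. Their Theorem 1 and Corollary 1 state that weighted combinations of indirect cross-validation bandwidths are asymptotically normal, with relative error of order $n^{-1/10}$.

For forecasting they recommend the weight $w=\hat S_2^2/Z$, where $\hat S_2$ estimates the survival function of $Y$ and $Z$ is the exposure. Their theory requires a weight with a bounded limit, and positive expected exposure on its support. On the triangle the exposure is of order $t$ near $t=0$ and the recommended weight is of order $1/t$, so both requirements fail.

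We extend the theory to this setting and then improve the selectors. Theorem 1 gives the limit laws when the exposure vanishes linearly and the weight is of order $t^{-a}$. The density must be positive, with more than $2+\min\{1/4,(1-a)/2\}$ derivatives. The rate $n^{-1/10}$ around the deterministic optimal bandwidth holds for $a<1/2$. For $a=1$, cross-validation and do-validation miss the minimizer $h_{\rm ISE}$ of the integrated squared error by a relative amount of order $(\log n)^{-1/2}$, and no deterministic bandwidth does better than order $(\log n)^{-1}$.

Theorem 2 shows that these logarithmic rates can be avoided. For the forecasting weight, a smooth kernel and known Hölder smoothness $\beta>2$, a modified criterion attains relative error

$$
r_n=\begin{cases} n^{-(2\beta-3)/(10\beta+10)}(\log n)^{-4/5}, & 2<\beta<4,\\ (n^{-1}\log n)^{1/10}, & \beta\ge4,\end{cases}\tag{1}
$$

and no selector has a better rate over a Hölder ball.

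## 2. VALIDATED BANDWIDTHS AND RELATED WORK

For unfiltered data, Hall & Marron (1987a,b) established the rate $n^{-1/10}$ for cross-validation and its optimality for the target $h_{\rm ISE}$. Hall & Johnstone (1992) reduced the estimation of $h_{\rm ISE}$ to that of a functional of both the sample and the density. We borrow this viewpoint, although our functional is concentrated at the boundary and leads to different rates.

One-sided, indirect and do-validation are due to Hart & Yi (1998), Savchuk et al. (2010) and Mammen et al. (2011). For hazards, Gámiz et al. (2016, 2017) obtain normal limits, at relative rate $n^{-1/10}$ in the local linear case. The later paper reports that the two one-sided selectors behave very differently in practice, despite having the same limit law in that theory. Under the forecasting weight we find that their orders differ. Bischofberger et al. (2020) extend time reversal to payments, with pointwise limit theory.

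Local linear smoothing with a vanishing design density was studied by Hengartner & Linton (1996) and Hall et al. (1997). Our pilot estimator uses the pointwise rate for such designs, for which see Gaïffas (2005). Root-$n$ theory for the product-limit estimator under truncation (Woodroofe, 1985; Stute & Wang, 2008) rests on an integrability condition that fails on the triangle. We know of no earlier limit law or minimax rate for bandwidth selection under the forecasting loss.

Two techniques in the proofs come from elsewhere: the use of $p$-variation for empirical remainders (Dudley, 1992; Qian, 1998), and the martingale treatment of quadratic terms (Hall, 1984).

## 3. MODEL

We observe independent and identically distributed triples $(U_i,V_i,\delta_i)$ $(i=1,\ldots,n)$, consisting of entry and exit times $0\le U_i<V_i\le1$ and a failure indicator. Put
$$
N(t)=\sum_i\delta_iI(V_i\le t),\qquad Z(t)=\sum_iI(U_i<t\le V_i),\qquad \gamma(t)=E\{Z(t)\}/n.
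$$
The failure time has density $f$ on $[0,1]$, distribution function $F$, survival function $S$ and hazard $\alpha=f/S$. Each individual follows Aalen's multiplicative model, so $N$ has intensity $\alpha Z$.

*Condition* 1. The variables $U_i$ and $V_i$ have bounded densities, and $\gamma=\pi S$, where $\pi(t)/t$ is Lipschitz and bounded away from zero on $(0,1]$.

*Condition* 2. The density $f$ is strictly positive and lies in the Hölder space $C^\beta[0,1]$, with $\beta>2$.

Here $C^\beta$ requires $\lceil\beta\rceil-1$ derivatives, the last being Hölder continuous with the remaining exponent.

In the *triangle model*, $U=Y$, $V=1-X$ and $\delta=1$, and $Y$ has a positive Lipschitz density on $[0,1]$ with survival function $S_2$. Then $f$ is the time-reversed density of $X$, and Condition 1 holds with $\pi=(1-S_2)/{\rm pr}(X+Y\le1)$. Exchanging $X$ and $Y$ gives the results for the delay density.

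## 4. LOCAL LINEAR DENSITY ESTIMATOR

*Condition* 3. The kernel $K$ is an even probability density supported on $[-1,1]$. It is four times continuously differentiable on that interval, positive inside it and zero at its endpoints. Each of $L_1,\ldots,L_J$ is a kernel of this kind, or twice its restriction to $u>0$ or to $u<0$.

We call the last two types *backward* and *forward*. For a kernel $L$ and a function $z\ge0$, let $L_h=h^{-1}L(\cdot/h)$ and
$$
\ell^z(t,s)=\frac{z_2-z_1(t-s)}{z_0z_2-z_1^2}L_h(t-s),\qquad z_j=\int L_h(t-s)(t-s)^jz(s)\,ds,
$$
with $0/0=0$. The estimator of Nielsen et al. (2009) is
$$
\hat f_{h,L}(t)=n^{-1}\int \ell^{Z/n}(t,s)\hat S(s-)\,dN(s),
$$
where $\hat S=1-\hat F$ is the product-limit estimator, used here in its predictable version. We set $L(0)=0$ for every kernel. This changes no Lebesgue integral, and makes $\hat f_{h,L}(V_i)$ the leave-one-out estimate.

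## 5. BANDWIDTH SELECTION

### 5·1. Weighted cross-validation and do-validation

Writing $\hat v$ for the product of weight and exposure, the loss and its cross-validation criterion are
$$
\Delta_L(h)=\int(\hat f_{h,L}-f)^2\hat v\,dt,\qquad Q_L(h)=\int\hat f_{h,L}^2\hat v\,dt-2\int\hat f_{h,L}\hat v\,d\hat F.
$$

*Condition* 4. For some $a\in[0,1]$, the function $\hat v$ and its limit $v$ have one of the following forms, and $\theta=\int (f'')^2v>0$.

(a) $\hat v=n^{-1}wZ\,I(t\le1-n^{-1/2})$ and $v=w\gamma$, where $w=t^{-a}w_0$. The function $w_0\ge0$ is Lipschitz, $w_0(1)=0$, and $w_0(0)>0$ if $a>0$.

(b) In the triangle model, $\hat v=t^{1-a}\hat S_2^2$ and $v=t^{1-a}S_2^2$, where $\hat S_2(t)=1-\prod_{U_i>t}\{1-1/Z(U_i+)\}$.

Case (b) with $a=1$ is the *forecasting weight*, used in equation (5) of Hiabu et al. (2016).

Let $L^*(u)=L(u)(\mu_2-\mu_1u)/(\mu_2-\mu_1^2)$, where $\mu_j=\int u^jL$, and put
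$$
R_L=\int (L^*)^2,\qquad \mu_L=\int u^2L^*,\qquad \rho_L=\{R_K\mu_L^2/(\mu_K^2R_L)\}^{1/5}.
$$
For one-sided kernels $\mu_L\ne0$ by the Cauchy–Schwarz inequality. A subscript $j$ stands for $L_j$. With $\Gamma=fv/\pi$, define $h_n$ as the unique solution of
$$
n\mu_K^2\theta h_n^5=R_K\Lambda_n,\qquad \Lambda_n=\int_{h_n}^1\Gamma. \tag{2}
$$
It is asymptotic to a multiple of $\bar h$, where $\bar h=n^{-1/5}$ if $a<1$ and $\bar h=(n^{-1}\log n)^{1/5}$ if $a=1$.

All criteria are minimized over $I_n=[c_1\bar h,c_2\bar h]$, where $c_1>0$ and $(c_1,c_2)$ contains the limits of $h_n/\bar h$ and $h_n/(\rho_j\bar h)$. Let $h_{\rm ISE}$ minimize $\Delta_K$, let $\hat h_j$ minimize $Q_j$, and set
$$
\hat h=\sum_{j=1}^Jm_j\rho_j\hat h_j,\qquad \sum_jm_j=1.
$$
Cross-validation uses $K$ alone. Do-validation gives weight $1/2$ to each half of $K$.

### 5·2. A selector for the forecasting weight

Under the forecasting weight, the error of cross-validation comes mainly from the few failures very close to zero, which carry large masses of $\hat F$. We therefore replace $\hat F$ near zero by a smoother validation measure. The estimator $\hat f_{h,K}$ is unchanged.

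Let $g=n^{-1/(2\beta+2)}$, and let $\tau$ be the largest multiple of $g$ not exceeding $\min(1/2,\,g^2n^{13/60})$. For large $n$, $\tau\ge2g$. Divide $(0,\tau]$ into cells $J_j=(jg,(j+1)g]$. For $j\ge1$, let $\tilde f$ on $J_j$ be the polynomial of degree less than $\beta$ satisfying
$$
\int_{J_j}t^i\tilde f(t)\,dt=\int_{J_j}t^i\,d\hat F(t)\qquad(0\le i<\beta).
$$
On $J_0$, let $\tilde f$ continue the polynomial fitted on $J_1$. The new selector $\tilde h$ minimizes
$$
\tilde Q(h)=\int\hat f_{h,K}^2\hat v\,dt-2\int_0^\tau\hat f_{h,K}\tilde f\hat v\,dt-2\int_\tau^1\hat f_{h,K}\hat v\,d\hat F.
$$

## 6. ASYMPTOTICS WITH VANISHING EXPOSURE

### 6·1. Weighted combinations of indirect cross-validation

A dot denotes $h\,\partial/\partial h$. The interior of the interval enters through $L^{**}=-(uL^*)'$ and
$$
G_L(u)=L^{**}(u)+L^{**}(-u),\qquad H_L(u)=\int L^*(y)\{L^{**}(y+u)+L^{**}(y-u)\}\,dy,
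$$
$$
P(u)=\sum_j\frac{m_j}{R_j}(H_j-G_j)(\rho_ju),\qquad \chi(t)=f''(t)v(t)-\frac1{S(t)}\int_t^1f''vf,
$$
$$
s_n^2=\frac{2h_n}{25\Lambda_n^2}\int_{h_n}^1\Gamma^2,\qquad u_n^2=\frac{4h_n}{25R_K\Lambda_n\theta}\int_{n^{-1/2}}^1\frac{\chi^2f}{\pi}.
$$

For the boundary, put $c=\lim_{t\to0}t^a\Gamma(t)$. Let $\kappa_L(t,s)=\ell^z(t,s)z(s)$, with $z(s)=\max(s,0)$ on the real line. Both $\kappa_L$ and $\dot\kappa_L$ are evaluated at $h=1/\rho_L$, and they vanish at $t=0$ if $L$ is backward. Let $W$ be Gaussian white noise on $(0,\infty)$ with variance measure $ds/s$. Using double Wiener–Itô integrals, and integrating over $(0,\infty)$, define
$$
b_L=\int\Big\{t^{1-a}\int(\kappa_L\dot\kappa_L)(t,s)\frac{ds}s+\frac{\rho_LR_L}2t^{-a}I(t>1)\Big\}dt,
$$
$$
Y_L=b_L+\iint\Big\{\int\dot\kappa_L(r,t)\kappa_L(r,s)r^{1-a}dr\Big\}dW(s)\,dW(t)\qquad(1/2<a\le1),
$$
$$
Y_L'=\iint t^{1-a}\dot\kappa_L(t,s)\,dW(s)\,dW(t)\qquad(1/2<a<1).
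$$

**THEOREM 1.** *Assume Conditions 1–4 and $\beta>2+\min\{1/4,(1-a)/2\}$. The following limits hold in distribution.*

(i) *If $a\le1/2$, then, with $\Psi=\int(P-H_K/R_K)^2$,*
$$
\frac{\hat h/h_n-1}{s_n}\to N\Big(0,\int P^2\Big),\qquad \frac{\hat h/h_{\rm ISE}-1}{(\Psi s_n^2+u_n^2)^{1/2}}\to N(0,1).
$$

(ii) *If $1/2<a<1$, then*
$$
\frac{\Lambda_n}{h_n^{1-a}}\Big(\frac{\hat h}{h_n}-1,\ \frac{h_{\rm ISE}}{h_n}-1\Big)\to-\frac{2c}5\Big(\sum_jm_j\frac{Y_j-Y_j'}{\rho_jR_j},\ \frac{Y_K}{R_K}\Big).
$$

(iii) *If $a=1$, then*
$$
(\log n)^{1/2}\Big(\frac{\hat h}{h_{\rm ISE}}-1\Big)\to\sigma\xi_1\xi_2,\qquad (\log n)\Big(\frac{h_{\rm ISE}}{h_n}-1\Big)\to-\frac{2Y_K}{R_K},
$$
*where $\xi_1,\xi_2$ are independent standard normal variables and*
$$
\sigma^2=\frac65\int_0^\infty\Big\{\sum_j\frac{m_j\dot\kappa_j(0,s)}{\rho_jR_j}\Big\}^2\frac{ds}s.
$$

All proofs are in the Supplementary Material below.

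The limits in (i) and (ii), and $Y_K$ in (iii), are nondegenerate. Indeed, $\int u^iL^{**}=i\int u^iL^*$ gives
$$
\int u^2P=0,\qquad\int u^4P=24\mu_K^2/R_K,\qquad\int u^2H_K=4\mu_K.
$$
Thus none of $P$, $H_K$ and $P-H_K/R_K$ vanishes identically. For large $t$, the symmetrized kernels of the limiting double integrals are asymptotically multiples of $t^{1-a}$ times these functions of $t-s$.

For $a<1/2$, the first statement of (i) has the rate and the constant $S_1$ of Hiabu et al. (2016). The second shows a new effect. If $\chi(0)\ne0$, then $u_n$ is of order $n^{-1/10}(\log n)^{1/2}$, even for a weight supported in the interior. The reason is that the product-limit estimator carries its early error across the whole interval. On the triangle, their normalization $n^{3/10}$ for $\hat h-h_{\rm ISE}$ therefore requires $\chi(0)=0$.

Part (i) assumes $\beta>9/4$, whereas their statement assumes $\beta>2$. We need the extra smoothness to neglect the second-order squared bias. For the forecasting weight any $\beta>2$ suffices.

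### 6·2. The optimal rate for the forecasting weight

*Condition* 5. The data follow the triangle model with a fixed delay density, and $\hat v$ is the forecasting weight. The kernel $K$ satisfies Condition 3 and $K'(1)=K''(1)=0$. The class $\mathcal F$ is a nonempty open ball of probability densities in $C^\beta[0,1]$, $\beta>2$, on which $f$ and $\theta$ are bounded away from zero. The limits of $h_n/\bar h$ for $f\in\mathcal F$ lie in a compact subset of $(c_1,c_2)$.

Kernels proportional to $(1-u^2)_+^i$, for integers $i\ge3$, qualify.

**THEOREM 2.** *Under Condition 5, with $r_n$ given by* (1),
$$
\lim_{z\to\infty}\limsup_{n\to\infty}\ \sup_{f\in\mathcal F}{\rm pr}_f\big(|\tilde h/h_{\rm ISE}-1|>zr_n\big)=0,
$$
$$
\lim_{z\to0}\liminf_{n\to\infty}\ \inf_{\check h}\sup_{f\in\mathcal F}{\rm pr}_f\big(|\check h/h_{\rm ISE}-1|>zr_n\big)\ge\tfrac12.
$$
*The infimum is over all selectors, which may use $\mathcal F$ and the delay density.*

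## 7. ILLUSTRATION

For the Epanechnikov kernel, $\kappa_K(0,s)=(60/11)s(5-8s)(1-s^2)$ on $[0,1]$, so $\int\dot\kappa_K(0,s)^2ds/s=(60/11)^2(86/21)$. Also $R_K=3/5$, and $R_L\approx4.498$ for either half of $K$. Theorem 1(iii) gives $\sigma\approx20.2$ for cross-validation and $\sigma\approx1.34$ for do-validation. Thus do-validation reduces the limiting error about fifteenfold without changing its order. The backward selector alone has $\sigma=0$.

Table 1. *Relative distance from $h_{\rm ISE}$, in probability, under Condition 5.*

| Method | Order |
|---|---|
| Cross-validation, do-validation, forward validation | $(\log n)^{-1/2}$ |
| Backward validation | $o\{(\log n)^{-1/2}\}$ |
| Best deterministic bandwidth, with $f$ known | $(\log n)^{-1}$ |
| New selector $\tilde h$, $\beta=3$ | $n^{-3/40}(\log n)^{-4/5}$ |
| New selector $\tilde h$, $\beta\ge4$ | $(n^{-1}\log n)^{1/10}$ |

## 8. CONCLUDING REMARKS

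Under the forecasting loss, the fluctuation of $h_{\rm ISE}$ is generated within a few bandwidths of the most recent date. A pilot estimator that is more accurate there can recover this fluctuation, which is why $\tilde h$ beats every deterministic bandwidth. The comparison is asymptotic, and we make no finite-sample claim. We have not treated adaptation to unknown $\beta$, other rates of vanishing exposure, or Theorem 2 for the Epanechnikov kernel.

## SUPPLEMENTARY MATERIAL

### S1. Notation and tools

Write $q=1-t$, $\beta_0=\min(\beta-2,1)$, and
$$
\epsilon=n^{-1/2}(\log n)^{-1/4},\qquad t^*=1-4c_2\bar h,\qquad v_n=vI(\epsilon<t\le t^*).
$$
Let $M=N-\int\alpha Z$. On $(\epsilon,1-\epsilon]$ define $dW_n=dM/(n\pi)$ and $d\lambda=(f/\pi)\,dt$; both measures vanish elsewhere. Put
$$
\eta(t)=\frac{\hat S(t-)}{S(t)}-1,\qquad\eta_0(t)=\int_0^\epsilon\alpha-\int_{s<t}\frac{dW_n}S.
$$

Let $\Omega_n$ be the event on which the following hold.

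* For the empirical measures $\mathbb P_n$ of the entry times, exit times and observed failure times, with means $\mathbb P$, and all intervals $I$,
$$
|\mathbb P_n(I)-\mathbb P(I)|^2\le Cn^{-1}\log n\,\{\mathbb P_n(I)+\mathbb P(I)\}.
$$
* No failure lies in $[0,\epsilon]$, and, in case (b), no entry lies in $[1-\epsilon,1]$.
* $\int_0^\epsilon\hat v\le n^{a/2-1}$.

Then ${\rm pr}(\Omega_n)\to1$. The first property follows from Bernstein's inequality on a quantile grid, the second from $n\epsilon^2\to0$, and the third from Markov's inequality. On $\Omega_n$, $\hat v=0$ beyond $1-\epsilon$.

Take $1<p<2$. For a function $\phi$, let $\|\phi\|_J$ be its supremum norm plus its $p$-variation seminorm on $J$. This norm is submultiplicative. For a finite signed measure $X$, let $|X|_J=\sup\{\sum|X(I_i)|^p\}^{1/p}$ over disjoint subintervals of $J$. The Love–Young inequality (Young, 1936) gives
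$$
|\phi\,dX|_J\le C_p\|\phi\|_J|X|_J. \tag{S1}
$$
Common jumps are allowed, since their contribution is bounded by the Cauchy–Schwarz inequality.

We use two kinds of order symbol, both uniform in $h\in I_n$.

* $X\prec y$, or $X=O_\prec(y)$, means that for each $\varepsilon>0$ and $p$ close enough to 2, $|X|\le n^\varepsilon y$ on $\Omega_n$ for large $n$, uniformly in location.
* $X=O_1(y)$ means $E(|X|;\Omega_n)=O(y)$, and $o_1$ is defined likewise.

**LEMMA S1.** *Let $J\subset[0,1-\epsilon]$ have right endpoint $t$ and length $\omega$, with $\epsilon/C\le\omega\le Cq$. Then*
$$
\|Z/n-\gamma\|_J\prec(tq/n)^{1/2},\qquad |M|_J\prec(nt\omega)^{1/2},
$$
$$
\|\eta\|_J\prec(nq)^{-1/2},\qquad\|\eta-\eta(t)\|_J\prec q^{-1}\{\omega/(nt)\}^{1/2}.
$$
*If also $\inf J\ge\max(\epsilon,t/C)$, then $|\eta-\eta_0|\prec n^{-3/4}q^{-1/2}$ on $J$, and*
$$
|W_n|_J+|\hat F-F|_J\prec\Big(\frac\omega{nt}\Big)^{1/2},\qquad|d(\hat F-F)-dW_n-f\eta\,dt|_J\prec(ntq)^{-1/2}\Big(\frac\omega{nt}\Big)^{1/2}.
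$$
*If moreover $t\le t^*$, then $\|v\|_J\le Cq^2$ and $\|\hat v-v\|_J\prec qh$. On $(t^*,1]$, $\hat v\prec h^2$.*

*Proof.* Let $X=n(\mathbb P_n-\mathbb P)$ and $\nu=n(\mathbb P_n+\mathbb P)$. We have both $|X(I)|\le\nu(I)$ and $|X(I)|^2\le C\nu(I)\log n$. Hence $|X(I)|^p\le C\nu(I)\log n$, and summation gives $|X|_J\prec\{1+n\mathbb P(J)\}^{1/2}$.

The bound on $Z$ follows by counting entries and exits from the nearer end of $[0,1]$. The bound on $M$ follows from $dM=d(N-EN)-\alpha(Z-n\gamma)\,dt$, since $dEN=nf\pi\,dt$ and $\alpha\le C/q$.

Call $J$ regular if $\inf J\ge\max(\epsilon,t/C)$. On a regular interval, $\|n\gamma/Z-1\|_J\prec(ntq)^{-1/2}\prec n^{-1/4}$. For $t>\epsilon$,
$$
\log\{1+\eta(t)\}=\int_0^\epsilon\alpha-\int_{(\epsilon,t)}\frac{dM}Z-\varrho(t),\qquad0\le d\varrho\le \frac{dN}{Z^2}.
$$
By (S1), a regular interval has $|dM/(n\gamma)|_J\prec z$ and $\varrho(J)\prec z^2$, where $z=q^{-1}\{\omega/(nt)\}^{1/2}\le C(nq)^{-1/2}$. Covering $(\epsilon,t]$ by $O(\log n)$ regular intervals gives the bounds on $\eta$ and $\eta-\eta_0$. The bound on $\eta-\eta(t)$ follows directly if $J$ is regular. Otherwise $\omega\asymp t$, and it follows from the bound on $\eta$.

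The bounds on $\hat F-F$ now follow from the identity
$$
d(\hat F-F)=(1+\eta)(n\gamma/Z)\,dW_n+f\eta\,dt\quad\text{on }(\epsilon,1-\epsilon].
$$

For weight (a), $\|\hat v-v\|_J\prec q(nt)^{-1/2}\prec qn^{-1/4}$. For weight (b), the preceding argument gives $\|\hat S(\cdot-)-S\|_{[0,1-\epsilon]}\prec n^{-1/2}$ without using derivatives of $f$. Applied to $(1-V_i,1-U_i)$, it gives $\|\hat S_2-S_2\|_{[\epsilon,1]}\prec n^{-1/2}$. The claims on $\hat v$ follow. □

For deterministic $\phi$ and $A$, write $\mathcal U(A)=\iint_{s\ne t}A(t,s)\,dW_n(s)\,dW_n(t)$. The martingale isometry gives
$$
E\Big(\int\phi\,dW_n\Big)^2=\frac1n\int\phi^2d\lambda,\qquad E\{\mathcal U(A)^2;\Omega_n\}\le\frac C{n^2}\iint A^2\,d\lambda\,d\lambda. \tag{S2}
$$
For the second bound, write $\mathcal U$ as an iterated integral. Insert the predictable indicator $I(Z\le2n\gamma)$ in the outer integral, which changes nothing on $\Omega_n$.

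Since $Z/(n\gamma)\to1$ uniformly on $(\epsilon,1-\epsilon]$, Rebolledo's theorem (Andersen et al., 1993, Theorem II.5.1) takes the following form. For predictable $\phi_n$, with the hypotheses holding in probability,
$$
\sup_{(\epsilon,1-\epsilon]}\frac{|\phi_n|}{n\pi}\to0,\quad \frac1n\int\phi_n^2d\lambda\to\sigma_0^2\quad\Longrightarrow\quad\int\phi_n\,dW_n\to N(0,\sigma_0^2). \tag{S3}
$$

### S2. Linearization

Fix $L$. Let $k(t,s)=\ell^\gamma(t,s)\gamma(s)$ and $D=h\,\partial\hat f_h/\partial h$, and define $b$, $\zeta$ and $e$ by
$$
b(t)=\int k(t,s)f(s)\,ds-f(t),\qquad\zeta(t)=\int k(t,s)\,dW_n(s),\qquad\hat f_h-f=b+\zeta+f\eta+e.
$$
On $\Omega_n$ the criteria are Lipschitz in $h$, and for almost every $h$,
$$
\tfrac12\dot\Delta_L=\int D(\hat f_h-f)\hat v\,dt,\qquad\tfrac12(\dot\Delta_L-\dot Q_L)=\int D\hat v\,d(\hat F-F). \tag{S4}
$$
Partition $(\epsilon,t^*]$ into blocks $B$ of length comparable to $\min(t,\bar h)$, where $t=\inf B$. Put $\sigma_t=\{nh\max(t,h)\}^{-1/2}$.

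**LEMMA S2.** *On every block, and on $B=[0,\epsilon]$ unless $L$ is backward,*
$$
\|\dot b\|_B+\|\dot\zeta\|_B\prec\sigma_t,\qquad\|\dot e\|_B\prec\sigma_th/q. \tag{S5}
$$
*Moreover, for $\epsilon\le x\le1/2$,*
$$
\tfrac12\dot\Delta_L=\int(\dot b+\dot\zeta)(b+\zeta+f\eta_0)v_n\,dt+O_\prec(n^{-1}), \tag{S6}
$$
$$
\int_x^1D\hat v\,d(\hat F-F)=\int_x^1(\dot b+\dot\zeta)v_n\,(dW_n+f\eta_0\,dt)+O_\prec(n^{-1}). \tag{S7}
$$

*Proof. Step 1: the smoothing operators.* Let $\omega=h$, except that $\omega=\min(h,\sup B)$ if $L$ is backward. Let $B^+$ be the smallest interval in $[0,1]$ containing $B$ and its smoothing windows, and put $y=\sup B^+$. For $t\in B$,
$$
\ell^z(t,s)=\omega^{-1}\sum_{i=0}^1c_i^z(t)\,\psi_i\Big(\frac{t-s}\omega\Big),\qquad\psi_i(u)=u^iL(u\omega/h)I(|u|\le1).
$$
Here $c^z$ is the first row of the inverse of the matrix with entries $\omega^{-1}\int\psi_{i+j}\{(t-s)/\omega\}z(s)\,ds$.

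For $z=\gamma$, the entries have norm $O(yq)$. The smallest eigenvalue is at least $yq/C$, because each window contains an interval of length $\omega/C$ on which $L\ge1/C$ and $\gamma\ge yq/C$. By Lemma S1, passing to $z=Z/n$ changes the entries by $O_\prec\{(yq/n)^{1/2}\}$ in norm.

Each $\psi_i$ has bounded variation, so it is a signed mixture of indicators of intervals. Convolving a measure $X$ with such an indicator gives a function whose norm on $B$ is at most $C|X|_{B^+}$. Therefore
$$
\Big\|\int\ell^z(\cdot,s)\,dX(s)\Big\|_B\le C(\omega yq)^{-1}|X|_{B^+}\qquad(z=\gamma,\ Z/n). \tag{S8}
$$
For $\ell^{Z/n}-\ell^\gamma$ there is a further factor $O_\prec\{(nyq)^{-1/2}\}$. Differentiating in $h$, with $\omega$ held fixed, multiplies either bound by $C(\omega/h)^2$, because $|L'(u)|\le C|u|$ and $L''$ is bounded inside the support.

*Step 2: the blocks.* On $B^+$ write $f+f\eta=l+\phi_1+\phi_2$. Here $l$ is linear, $\phi_1$ is $f$ minus a tangent line, and $\phi_2$ is $f\eta$ minus one of its values. Local linear weights reproduce $l$, so
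$$
\hat f_h-f-f\eta=n^{-1}\int\ell^{Z/n}\{(1+\eta)S\,dM+(\phi_1+\phi_2)Z\,ds\}-\phi_1-\phi_2,
$$
while $b=\int\ell^\gamma\phi_1\gamma\,ds-\phi_1$ and $\zeta=n^{-1}\int_{s>\epsilon}\ell^\gamma S\,dM$.

Let $\sigma_B=(n\omega y)^{-1/2}$. We have $\|\phi_1\|\le C\omega^2\prec\sigma_B$, $\|\phi_2\|\prec\sigma_B\omega/q$, $|M|_{[0,\epsilon]}\prec1$ and $(nyq)^{-1/2}\le C\sigma_B$. Lemma S1 and (S8) give
$$
\|b\|_B+\|\zeta\|_B+\|f\eta\|_B\prec\sigma_B,\qquad\|e\|_B\prec\sigma_B(\omega/q+\sigma_B). \tag{S9}
$$
The dotted versions carry the factor $(\omega/h)^2$. If $\omega=h$, then $\sigma_B\asymp\sigma_t\le h$. If $\omega<h$, then $\omega\asymp t$ and $\sigma_B\asymp\sigma_th/t$. In both cases (S5) follows.

Consider the integrand of (S6). Dropping $e$ and $\dot e$, and replacing $\hat v$ by $v$, costs $O_\prec(h\sigma_t^2)$ if $\omega=h$, and $O_\prec\{\sigma_t^2(h+n^{-1/2}/t)\}$ otherwise. Both integrate to $O_\prec(n^{-1})$.

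In (S7) we make the same replacements, and also replace $d(\hat F-F)$ by $dW_n+f\eta\,dt$. By (S1), the cost on a block is
$$
O_\prec\big[h\sigma_t\{|B|/(nt)\}^{1/2}\big]=O_\prec\big[h/\{n\max(t,h)\}\big],
$$
which sums to $O_\prec(n^{-1})$. Replacing $\eta$ by $\eta_0$ costs $O_\prec\{(nh)^{-1/2}n^{-3/4}\}$ in both formulae.

*Step 3: the ends.* On $[0,\epsilon]$ the backward estimator is zero. For other kernels this interval contributes $O_\prec\{n^{-1/2}/(nh^2)\}$ to (S6).

For $t^*<t\le1-\epsilon$, take $\omega=h$, or $\omega=\min(h,q)$ if $L$ is forward. The moment matrix now has eigenvalues of order $\omega$. We have $\hat f_h-f=O(\omega^2)+\int\ell^{Z/n}dX$, where
$$
dX=n^{-1}S\,d(N-EN)+n^{-1}\{\hat S(s-)-S(s)\}\,dN-f(Z/n-\gamma)\,ds.
$$
On subintervals of the window, $X\prec\omega^{3/2}n^{-1/2}+n^{-1}$. This uses Lemma S1 up to $1-\epsilon$, and $\hat S+S\le C\epsilon$ afterwards. As in Step 1, $\hat f_h-f\prec1$ and $D\prec(nh)^{-1/2}$. The strip has mass $O_\prec(h^3)$ under $\hat v(dt+d\hat F)$, so it contributes $O_\prec(n^{-1})$. □

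### S3. Expansion of the criteria

For $t\le t^*$, Step 1 gives
$$
|k(t,s)|+|\dot k(t,s)|\le Ch^{-1}\min(1,s/h)I(|t-s|\le h), \tag{S10}
$$
with one exception: for a backward kernel and $t<h$, the bound on $k$ is $Cst^{-2}I(s<t)$. In all cases $\int(|k|+|\dot k|)\,dt\le C$. For $t\ge2h$ we have $\gamma(s)/\gamma(t)=1+O\{h/(tq)\}$ on the window, so
$$
k=h^{-1}L^*\Big(\frac{t-s}h\Big)+O\Big(\frac1{tq}\Big),\qquad\dot k=h^{-1}L^{**}\Big(\frac{t-s}h\Big)+O\Big(\frac1{tq}\Big). \tag{S11}
$$
If $h/h_n\to1/\rho_L$, then $h_nk(h_nt,h_ns)\to\kappa_L(t,s)$ almost everywhere, and likewise for $\dot k$.

Put $A_1(t,s)=\int\dot k(r,t)k(r,s)v_n(r)\,dr$ and $A_2(t,s)=v_n(t)\dot k(t,s)$. Both vanish for $|t-s|>2h$, and for all three types of kernel,
$$
|A_1|\le Ch^{-1}(t+h)^{1-a}\min(1,s/h,t/h),\qquad|A_2|\le Ch^{-1}t^{1-a}\min(1,s/h). \tag{S12}
$$
Let $\nu_n=n^{-1}(h_n^{-1}\int_{h_n}^1\Gamma^2)^{1/2}$. It is at least $n^{-9/10}/C$, and is of order $n^{-1}h_n^{-a}$ if $a>1/2$.

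**LEMMA S3.** *Under the assumptions of Theorem 1, with $T_L=\{\mu_L^2\theta h^4-R_L\Lambda_n/(nh)\}/2$,*
$$
\tfrac12\dot\Delta_L=T_L+d_n+\mathcal U(A_1)+\mu_Lh^2\int\chi\,dW_n+o_1(\nu_n),
$$
$$
\tfrac12\dot Q_L=T_L+d_n+\mathcal U(A_1-A_2)+o_1(\nu_n),
$$
*except that the last remainder is $O_1(\nu_n)$ if $a=1$. The deterministic term $d_n$ is $O(\nu_n)$, and is $o(\nu_n)$ if $a\le1/2$. If $a>1/2$ and $h/h_n\to1/\rho_L$, then $nh_n^ad_n\to cb_L$.*

*Proof.* We treat the terms of (S6) and (S7) in turn.

*Squared bias.* Both $b$ and $\dot b$ are $O(h^2)$. For $t\ge2h$, Taylor's formula and (S11) express each of $2b$ and $\dot b$ as
$$
h^2\int f''(t-hu)\,d\nu(u)+O\{h^3/(tq)\},
$$
for a fixed signed measure $\nu$ on $[-1,1]$ of total mass $\mu_L$. Apply $2xy=x^2+y^2-(x-y)^2$ to the two translates of $f''$, and use the bounded variation of $v$. This gives
$$
\int b\dot b\,v_n=\tfrac12\mu_L^2\theta h^4\{1+O(h^{2\beta_0}+h\log n)\}.
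$$
The remainder is $o(\nu_n)$ by the assumption on $\beta$.

*Quadratic terms.* We have $\int\dot\zeta v_n\,dW_n=\mathcal U(A_2)$, because $L(0)=0$. Also
$$
\int\zeta\dot\zeta v_n=\mathcal U(A_1)+\int A_1(s,s)\frac{dN(s)}{\{n\pi(s)\}^2},
$$
with the last integral over $(\epsilon,1-\epsilon]$. It is a sum of independent terms, with standard deviation $O\{n^{-3/2}h^{-2}(\log n)^{1/2}\}=o(\nu_n)$. Its mean is $-R_L\Lambda_n/(2nh)+d_n$, where
$$
nd_n=\int\Big\{v_n(t)\int(k\dot k)(t,s)\,d\lambda(s)+\frac{R_L}{2h}\Gamma(t)I(t>h_n)\Big\}dt.
$$
The integrand is $O(h^{-2}t^{1-a})$ for $t\le Ch$. For larger $t$ it is $O(t^{-a-1})$, by (S11) and $\int L^*L^{**}=-R_L/2$. Hence $nd_n=O(h^{-a}+\log n)$. Rescaling by $h_n$ and dominated convergence give the stated limit.

*Linear terms.* By (S10) and (S11), both $\dot b(s)v_n(s)$ and $\int\{\dot b(t)k(t,s)+b(t)\dot k(t,s)\}v_n(t)\,dt$ equal
$$
\mu_Lh^2f''(s)v(s)+O\{h^2(h^{\beta_0}+h^{1-a})\}
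$$
uniformly in $s$. By (S2), the error terms contribute $O_1\{h^2(h^{\beta_0}+h^{1-a})(n^{-1}\log n)^{1/2}\}=o_1(\nu_n)$, whether integrated against $dW_n$ or $f\eta_0\,dt$. The leading terms cancel in $\dot Q_L$. In $\dot\Delta_L/2$, Fubini's theorem combines them into $\mu_Lh^2\int\chi\,dW_n+O(h^2\epsilon)$, and $h^2\epsilon=o(\nu_n)$.

*Remaining terms.* The constant in $\eta_0$ contributes $O_1\{\epsilon(n^{-1}\log n)^{1/2}\}$ to $\int\dot\zeta f\eta_0v_n$. The rest is a double integral against $W_n$ whose kernel is bounded, since $v/S$ is bounded. Including its diagonal, it is $O_1(n^{-1}\log n)$.

Finally, (S7) omits $-\int_0^\epsilon D\hat vf$, which vanishes for backward kernels. For the others, integration by parts gives
$$
\sup_{t\le\epsilon}|\dot\zeta(t)|\le Cn^{-1}h^{-2}\sup_{\epsilon\le y\le2h}\Big|\int_\epsilon^yS\,dM\Big|.
$$
Doob's inequality and (S5) then give $\sup_{t\le\epsilon}|D|=O_1(n^{-1/2}h^{-1})$. The omitted term is thus $O_1\{n^{-1}h^{-a}(n^{1/2}h)^{a-1}\}$, as required. □

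**LEMMA S4.** *Let $x_n$ minimize a random function over a deterministic interval that contains $[-1/C,1/C]$ and lies in $[-C,C]$. Suppose that on $\Omega_n$ the function is absolutely continuous, with derivative $e^{4x}-e^{-x}+\xi_n(x)$. Let $z_n\to0$. If $\xi_n(x)=O_1(z_n)$ uniformly in $x$, and $\xi_n(y_n)=\Xi_n+o_1(z_n)$ for every deterministic $y_n\to0$, then $x_n=-\Xi_n/5+o_P(z_n)$.*

*Proof.* We have $\int_0^x(e^{4y}-e^{-y})\,dy\ge x^2/C'$ on the interval. If $|x_n|\ge Az_n$, comparison with $x=0$ gives
$$
1/C'\le\int|\xi_n(y)|\max(|y|,Az_n)^{-2}\,dy.
$$
The right side is $O_1(1/A)$, so $x_n=O_P(z_n)$. Uniformly on $|x|\le Az_n$, the function minus its value at zero is $5x^2/2+x\Xi_n+o_P(z_n^2)$. The conclusion follows. □

### S4. Proof of Theorem 1

Put $h=e^xh_n/\rho_L$ and $N_L=\rho_LR_L\Lambda_n/(nh_n)$. By (2), $2T_L/N_L=e^{4x}-e^{-x}$. We apply Lemma S4 to $Q_j/N_j$ and $\Delta_K/N_K$.

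By (S2) and (S12), $\mathcal U(A_1)=O_1(\nu_n)$. The same holds for $\mathcal U(A_2)$ if $a<1$, while $\mathcal U(A_2)=O_1\{\nu_n(\log n)^{1/2}\}$ if $a=1$. The linear term divided by $N_K$ is $O_1(u_n)$, which is negligible if $a>1/2$. It remains to identify the leading terms when $x\to0$.

*Part* (i). By (S11), for $\max(s,t)>Ch_n$,
$$
A_1(t,s)+A_1(s,t)=h^{-1}v_n(t)H_L\{(t-s)/h\}+O(t^{-a})I(|t-s|\le2h).
$$
The same holds for $A_2$ with $G_L$. The errors, and the corner $\max(s,t)\le Ch_n$, have squared $L^2(\lambda\otimes\lambda)$ norm $O(h^{-2a})=o(n^2\nu_n^2)$. Dilation is continuous in $L^2$, so we may set $x=0$.

For an even, compactly supported function $\phi\not\equiv0$ of bounded variation, put
$$
X_n^\phi(t)=\frac{2n}{5\Lambda_ns_n}v_n(t)I(t>Ch_n)\int_{s<t}\phi\Big(\frac{t-s}{h_n}\Big)dW_n(s),
$$
with $C$ so large that $s\ge t/2$ in the integral. Let $y_n=2\chi/(5\mu_K\theta h_n^2u_n)$, omitting this term if $\chi\equiv0$. Lemma S4 gives
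$$
\hat h/h_n-1=-s_n\int X_n^P\,dW_n+o_P(s_n),
$$
$$
\hat h/h_{\rm ISE}-1=-s_n\int X_n^{P-H_K/R_K}dW_n+u_n\int y_n\,dW_n+o_P(s_n+u_n).
$$
We check (S3), writing $X_n$ for $X_n^\phi$.

On $(Ch_n,t^*]$, the measure $n^{-1}E\{X_n(t)^2\}\,d\lambda(t)$ has density
$$
\{1+O(h_n/t)\}\,\Gamma(t)^2\int\phi^2\Big/\int_{h_n}^1\Gamma^2.
$$
Its mass tends to $\int\phi^2$. Because $a\le1/2$, the mass of intervals of length $O(h_n)$ tends to zero uniformly.

The variable $X_n(t)$ is a sum of independent centred terms, whose fourth moments sum to at most $C\{EX_n(t)^2\}^2/(nh_n^2)$. Its values at distance greater than $Ch_n$ are uncorrelated. Hence
$$
|{\rm cov}\{X_n(t)^2,X_n(t')^2\}|\le C\{I(|t-t'|\le Ch_n)+(nh_n^2)^{-1}\}\,EX_n(t)^2\,EX_n(t')^2,
$$
and $n^{-1}\int X_n^2\,d\lambda\to\int\phi^2$ in probability.

By (2), $n^{-1}\int y_n^2\,d\lambda\to1$. Summing over intervals $B$ of length $h_n$,
$$
{\rm var}\Big(\frac1n\int X_ny_n\,d\lambda\Big)\le C\sum_B\Big(\frac1n\int_BEX_n^2\,d\lambda\Big)\Big(\frac1n\int_By_n^2\,d\lambda\Big)\to0.
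$$
For the jumps, Lemma S1 gives $X_n/(n\pi)\prec n^{-1/2}h_n^{-1}$. If $\chi(0)\ne0$, then $|y_n|/(n\pi)\le C(\log n)^{-1/4}$. Otherwise $\chi(t)=O(t^{1-a})$, and $|y_n|/(n\pi)\le Cn^{-1/2}\epsilon^{-a}\to0$. The two integrals are therefore asymptotically independent and normal.

*Part* (ii). Let $\lambda_0=\lim_{t\to0} tf(t)/\pi(t)$ and $v_0=\lim_{t\to0} t^{a-1}v(t)$, so that $c=\lambda_0v_0$. By (S3), $(n/\lambda_0)^{1/2}W_n(h_n\,\cdot)$ converges to $W$ on any finite family of compact intervals in $(0,\infty)$.

The kernels $v_0^{-1}h_n^aA_i(h_nt,h_ns)$ $(i=1,2)$ converge almost everywhere to those of $Y_L$ and $Y_L'$. The rescaled bounds (S12) are square integrable for $ds\,dt/(st)$: the first if $1/2<a\le1$, and the second if $1/2<a<1$. The convergence thus holds in that $L^2$ space, with the same limit for every sequence $x\to0$.

Approximate the limiting kernels by step functions on products of disjoint compact intervals, and control the error by (S2). Jointly over all the kernels,
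$$
nh_n^a\{d_n+\mathcal U(A_1),\ \mathcal U(A_2)\}\to c\,(Y_L,Y_L').
$$
Lemma S4 gives (ii). The argument for $A_1$ also applies when $a=1$. As $\Lambda_n\sim(c/5)\log n$ in that case, it proves the second statement of (iii).

*Part* (iii). In $\dot Q_L$, only $\mathcal U(A_2)$ matters at order $\nu_n(\log n)^{1/2}$. Put $t_n=h_n/\log n$. By (S12), the part of $A_2$ outside $\{t\le t_n<s\}$ has squared $L^2(\lambda\otimes\lambda)$ norm $O(h^{-2}\log\log n)$.

Uniformly in $\epsilon<t\le t_n$, we have $h_n\dot k(t,h_n\,\cdot)\to\dot\kappa_L(0,\cdot)$ in $L^2(ds/s)$, by (S10) and dominated convergence. Therefore
$$
\mathcal U(A_2)=\frac{v_0}{h_n}\,W_n\{(\epsilon,t_n]\}\int_{s>t_n}\dot\kappa_L(0,s/h_n)\,dW_n(s)+o_1\{\nu_n(\log n)^{1/2}\}.
$$
The two factors are integrals over disjoint sets. The first has variance asymptotic to $\lambda_0n^{-1}\log(t_n/\epsilon)\sim(3/10)\lambda_0n^{-1}\log n$, and its standardized jumps are $O\{(\log n)^{-1/4}\}$. The second, multiplied by $(n/\lambda_0)^{1/2}$, has jumps $O(n^{-1/2}h_n^{-1})$.

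By (S3), the normalized factors converge jointly over $j$ to $\xi_1$ and $\int\dot\kappa_j(0,s)\,dW(s)$, with $\xi_1$ independent of $W$. Lemma S4 gives
$$
(\log n)^{1/2}(\hat h/h_n-1)\to2(3/10)^{1/2}\,\xi_1\int\sum_j\frac{m_j\dot\kappa_j(0,s)}{\rho_jR_j}\,dW(s).
$$
Since $h_{\rm ISE}/h_n-1=O_P(1/\log n)$, the proof is complete. □

### S5. Proof of Theorem 2

Now $L=K$ and $a=1$. The constants in §§S1–S3 depend on $f$ only through bounds on $\|f\|_{C^\beta}$, $1/f$ and $1/\theta$. All upper bounds are therefore uniform over $\mathcal F$. Since $g^{\beta+1}=n^{-1/2}$,
$$
r_n\bar h^4\asymp(ng)^{-1}+\bar h^2(n^{-1}\log n)^{1/2}, \tag{S13}
$$
and the first term dominates exactly when $\beta<4$.

Under Condition 5, Step 1 of Lemma S2 permits three derivatives in $h$. The bounds (S5) and (S10) hold for each of them, and (S11) holds with the correspondingly differentiated leading term. We use the inequality
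$$
\sup_{I_n}|X|\le C\int_{I_n}(|X|+|\dot X|)\,dh/h. \tag{S14}
$$
It makes each moment bound below uniform in $h$, because the derivative obeys the same bound.

*Curvature.* The bounds in the proof of Lemma S2 show that
$$
\tfrac12\ddot\Delta_K=\int\{(\dot b+\dot\zeta)^2+(\ddot b+\ddot\zeta)(b+\zeta)\}v_n\,dt+O_\prec(n^{-9/10}).
$$
Expand this as in Lemma S3. The centred terms and their derivatives are $O_1\{(nh)^{-1}\}=o_1(N_K)$. With (S14), and the same argument for $\dot\Delta_K$, we obtain uniformly in $h=h_ne^x\in I_n$,
$$
\dot\Delta_K/N_K=e^{4x}-e^{-x}+o_P(1),\qquad\ddot\Delta_K/N_K=4e^{4x}+e^{-x}+o_P(1). \tag{S15}
$$
Thus $h_{\rm ISE}/h_n\to1$ in probability, and $\dot\Delta_K(h_{\rm ISE})=0$ with probability tending to one.

*Upper bound.* Half the derivative of $\Delta_K-\tilde Q$ is
$$
\mathcal T(h)=\int_0^\tau D\hat v(\tilde f-f)\,dt+\int_\tau^1D\hat v\,d(\hat F-F).
$$
The inequality $\tilde Q(\tilde h)\le\tilde Q(h_{\rm ISE})$ and (S15) give $|\log(\tilde h/h_{\rm ISE})|\le C\bar h^{-4}\sup|\mathcal T|$ with probability tending to one. It suffices to show that $\sup|\mathcal T|$ has the order (S13).

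Apply (S7) to the second integral in $\mathcal T$. The terms containing $\dot b$ or $\eta_0$ are $O_1\{h^2(n^{-1}\log n)^{1/2}\}$. The quadratic term is $O_1\{n^{-1}(h\tau)^{-1/2}\}$. This is $o\{(ng)^{-1}\}$ when $\tau\asymp g^2n^{13/60}$, and is below the second term of (S13) when $\tau\asymp1$.

For the first integral, let $\Pi$ denote the cellwise polynomial projection, continued from $J_1$ to $J_0$. On each cell, $|\Pi f-f|+g|(\Pi f-f)'|\le Cg^\beta$. Let $\phi_{ji}$ be the Legendre polynomials on $J_j$, scaled so that $\int\phi_{ji}^2=g$. On $J_j$, for $j\ge1$,
$$
\tilde f-\Pi f=\sum_ic_{ji}\phi_{ji},\qquad c_{ji}=g^{-1}\int_{J_j}\phi_{ji}\,d(\hat F-F)\prec g^\beta j^{-1/2}.
$$
For a bounded cellwise polynomial $\phi$ of fixed degree on $(g,\tau]$, Lemma S1 also gives
$$
\int\phi\,d(\hat F-F)=\int\phi\,(dW_n+f\eta_0\,dt)+O_\prec(n^{-3/4}). \tag{S16}
$$
By (S2), it follows that $c_{1i}=O_P(g^\beta)$, with no logarithmic loss.

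Since $\tilde f-f\prec g^\beta$, replacing $D\hat v$ by $(\dot b+\dot\zeta)v$ costs $O_\prec\{h^{1/2}(ng)^{-1}\}$. We consider $\dot b$ and $\dot\zeta$ separately.

The contribution of $\dot b$ on $J_0$ is $O_P(h^2n^{-1/2})$. On $(g,\tau]$, (S16) gives
$$
\int\dot bv(\tilde f-\Pi f)=\int\Pi(\dot bv)\,d(\hat F-F)=O_P\{h^2(n^{-1}\log n)^{1/2}\}.
$$
On $J_j$, the function $\dot bv$ is within $Ch^2\{g^{\beta_0}+h/(jg)\}$ of a constant, and $\Pi f-f$ integrates to zero. Hence
$$
\Big|\int_g^\tau\dot bv(\Pi f-f)\Big|\le Ch^2g^\beta(\tau g^{\beta_0}+g).
$$
This is $O(h^2n^{-1/2})$ if $\beta\ge3$. If $\beta<3$, then $\tau g^{\beta_0}\le n^{13/60}g^\beta\le n^{-7/60}$, so the additional term is $o\{(ng)^{-1}\}$.

For $\dot\zeta$, let $\phi$ be deterministic and supported on $J_j$, with $|\phi|+g|\phi'|\le C$ there. Then $\int\dot\zeta v\phi=\int\Phi\,dW_n$, where $\Phi(s)=\int\dot k(t,s)v(t)\phi(t)\,dt$. By (S10), $|\Phi|\le C\min(1,s/h)$. By (S11) and $\int K^{**}=0$, we have $|\Phi|\le C(h/s+h/g)$ at distance more than $3h$ from the endpoints of $J_j$. Consequently
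$$
E\Big(\int\dot\zeta v\phi\Big)^2\le\begin{cases}C/n,&j=0,\\Ch/(njg),&j\ge1.\end{cases} \tag{S17}
$$
The integrals for nonadjacent cells are uncorrelated, and $h\log n=o(g)$. Therefore $\int_0^\tau\dot\zeta v(\Pi f-f)=O_P\{(ng)^{-1}\}$.

By (S17) and the coefficient bounds, $\int\dot\zeta v(\tilde f-\Pi f)$ receives $O_P\{(ng)^{-1}\}$ from $J_0$. The other cells give
$$
O_P\Big\{n^\varepsilon(ng)^{-1}(h/g)^{1/2}\sum_{j<\tau/g}j^{-1}\Big\}=o_P\{(ng)^{-1}\}
$$
for small $\varepsilon$. This proves the upper bound.

*Lower bound.* Choose $f_0\in\mathcal F$ with $\chi(0)\ne0$. This is possible because $\chi(0)=f''(0)-\int f''fv$ is a nonconstant quadratic polynomial in $f$: its quadratic part is nonzero along a rapidly oscillating perturbation of mean zero.

Fix a small $\varepsilon>0$ and a smooth $\phi$ on $[0,\infty)$, supported on $[0,1]$, with $\phi(0)=1$. Put
$$
\varphi(t)=\begin{cases}\varepsilon g^\beta\phi(t/g),&\beta<4,\\ \varepsilon(n\log n)^{-1/2}(t+g)^{-1},&\beta\ge4,\end{cases}\qquad f_1=f_0\frac{1+\varphi}{1+\bar\varphi},\qquad\bar\varphi=\int f_0\varphi.
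$$
Then $\|\varphi\|_{C^\beta}\le C\varepsilon$, so $f_1\in\mathcal F$.

The likelihood ratio of one truncated observation is $\{1+\varphi(V)\}/E_0\{1+\varphi(V)\}$. The observed $V$ has density $f_0\pi$, so $E_0\varphi(V)^2\le C\int t\varphi^2\le C\varepsilon^2/n$. The two laws of the sample are therefore within $C\varepsilon$ in total variation.

On a given sample, let $\Delta^{(i)}$ be the loss with target $f_i$, and $h^{(i)}$ its minimizer $(i=0,1)$. Then
$$
\dot\Delta^{(0)}-\dot\Delta^{(1)}=2\mathcal J,\qquad \mathcal J(h)=\int D(f_1-f_0)\hat v\,dt.
$$
Apply (S15) under each law, and transfer the event under $f_1$ by the total variation bound. With ${\rm pr}_0$-probability at least $1-C\varepsilon-o(1)$,
$$
|\log(h^{(0)}/h^{(1)})|\ge|\mathcal J(h^{(0)})|/(C\bar h^4). \tag{S18}
$$
We evaluate $\mathcal J$ under $f_0$. Since $|f_1-f_0|\le Cg^\beta$, we may replace $D\hat v$ by $(\dot b+\dot\zeta)vI(t\le t^*)$ at cost $o_P\{(ng)^{-1}\}$.

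Suppose $\beta<4$. The terms containing $\dot b$ or $\bar\varphi$ are $O_\prec(n^{-9/10})$, which is negligible. Thus
$$
\mathcal J(h)=\varepsilon g^\beta\int\Phi_h\,dW_n+o_P\{(ng)^{-1}\},\qquad\Phi_h(s)=\int\dot k(t,s)(vf_0)(t)\phi(t/g)\,dt.
$$
By (S14) and (S17), the derivative of $\int\Phi_h\,dW_n$ is uniformly $O_P(n^{-1/2})$. We may therefore replace $h^{(0)}$ by $h_n$.

Let $\Upsilon(s)=\int_0^\infty\kappa_K(t,s)\,dt$. By scaling, $\Phi_{h_n}(h_ns)\to-f_0(0)s\Upsilon'(s)$, dominated by $C\min(s,1/s)$. By (S3), $ng\,\mathcal J(h^{(0)})$ converges to a centred normal law with variance
$$
\varepsilon^2f_0(0)^2\lambda_0\int_0^\infty s\Upsilon'(s)^2\,ds.
$$
This is positive, because $\Upsilon(0+)=0$ and $\Upsilon(\infty)=1$.

Suppose $\beta\ge4$. Now $|f_1-f_0|\le C(n\log n)^{-1/2}/g$. By (S2) and (S14), the term containing $\dot\zeta$ is $O_P\{(ng)^{-1}\}$, which is negligible against the second term of (S13). The term containing $\dot b$ gives
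$$
\mathcal J(h^{(0)})=\frac{\varepsilon\mu_Kf_0(0)\chi(0)}{2\beta+2}\,h_n^2(n^{-1}\log n)^{1/2}\{1+o_P(1)\}.
$$

In both cases, (S13) and (S18) show that for small enough $z$ and large $n$,
$$
{\rm pr}_0\{|\log(h^{(0)}/h^{(1)})|>3zr_n\}\ge1-C\varepsilon.
$$
On this event no number is within relative distance $zr_n$ of both minimizers. By the total variation bound, the two error probabilities of any selector sum to at least $1-C\varepsilon$. Letting $\varepsilon\to0$ completes the proof. □
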